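# Sharp Superlinear Convergence Rates for the Randomized Block Lanczos Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block Lanczos algorithm is a standard tool for low rank approximation, and on decaying spectra it visibly accelerates as it runs. Yuan, Gu and Li bounded its singular value error, for every block size $b$, by an unspecified constant times a geometrically decaying term. We sharpen this in two ways. First, for every matrix and every starting block, we bound the error by a product of reciprocal Chebyshev factors determined by residual norms, with the optimal leading constant $1$. Second, for separated power law spectra $\sigma_i\approx c\,i^{-\alpha}$ and a Gaussian start, we determine the gain of the individual iterations. Almost surely, every late iteration $q$ multiplies the error in $\sigma_j$ by $\kappa_\alpha(\sigma_{bq}/\sigma_j)^4$, up to a factor bounded above and below, where $\kappa_\alpha$ is explicit. This factor is within any fixed tolerance of $1$ at all but $O(\log N)$ of the first $N$ iterations.

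## I. Introduction

Many computations on large data sets begin by replacing a matrix with one of low rank. The truncated singular value decomposition is the best replacement, but it is often too expensive. Randomized iterative methods approximate it using only products with the matrix and its transpose. Among them, randomized block Lanczos (RBL) has particularly strong guarantees [1], [2].

Yuan, Gu and Li [3] analyzed the singular values computed by RBL for all block sizes, including those below the target rank. Their main theorem gives geometric convergence, with a constant that is not estimated for general block sizes. They observed superlinear convergence on data with roughly power law spectra, and explained it by noting that the geometric rate can be made arbitrarily fast. The constant changes with the rate, however, so their argument does not quantify the acceleration. Being an upper bound, it also does not control the ratio of two successive errors, which is the quantity in their definition of superlinear convergence.

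In this paper we first prove a bound with no unknown constant, and show that the ratio of successive errors does tend to zero. Our principal result then determines this ratio for power law spectra, from above and below, for every fixed block size.

Section II recalls the algorithm and earlier work. Section III states and proves the results. Section IV discusses cost and a solvable example, and Section V concludes.

## II. Background

### A. Preliminaries

All arithmetic is exact. We write $A=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$. On a finite matrix the iteration terminates, so for asymptotic statements we allow $A$ to be an operator between real Hilbert spaces with $\sum_i\sigma_i^2<\infty$. A *Gaussian start* of block size $b$ means
$$A\Omega=\sum_i\sigma_iu_ig_i^T,$$
where the $g_i\in\mathbb R^b$ are independent standard Gaussian vectors. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

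The Chebyshev polynomial $T_p$ has the parity of $p$, is bounded by $1$ on $[-1,1]$, and is nondecreasing on $[1,\infty)$.

For measures in the plane, put $\langle\mu,\nu\rangle=\iint\log|z-z'|\,d\mu(z)\,d\nu(z')$. We call $z\mapsto\langle\delta_z,\mu\rangle$ the potential of $\mu$. We use three classical facts [4].

- **(F1)** If $\mu,\nu$ have equal mass and the integrals converge absolutely, then $\langle\nu,\nu\rangle\le2\langle\nu,\mu\rangle-\langle\mu,\mu\rangle$. Compact support is not needed, because $\log|z|=\frac12\int_0^\infty(e^{-t}-e^{-t|z|^2})\,dt/t$ and Gaussian kernels are positive definite.
- **(F2)** The uniform probability measure on the circle $|z-x|=r$ has potential $\log\max(r,|z-x|)$.
- **(F3)** The arcsine law on $[0,4\beta]$ is the law of $4\beta\sin^2\varphi$ for uniform $\varphi$. Its potential equals $\log\beta$ on $[0,4\beta]$ and has derivative $(x(x-4\beta))^{-1/2}$ for $x>4\beta$. The mean of $\log(1+tx)$ under this law is $2\log\frac{1+\sqrt{1+4t\beta}}2$.

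### B. The Algorithm

**Algorithm 1 (RBL).** The inputs are $A$, a starting block $\Omega$ with $b$ columns, a target rank $k\le\operatorname{rank}A$, and an iteration count $q$.

1. Build the column span $\mathcal K_q$ of $[A\Omega,\ (AA^T)A\Omega,\ \dots,\ (AA^T)^qA\Omega]$.
2. Form $P_qA$, where $P_q$ is the orthogonal projector onto $\mathcal K_q$.
3. Return the rank $k$ truncated SVD $B_k$ of $P_qA$.

We denote the residual by $R_q=(I-P_q)A$, and its norm, which is nonincreasing in $q$, by $\rho_q$.

The usual implementation is block bidiagonalization [5]. When the Krylov vectors are independent, it produces blocks $Q_n$ with orthonormal columns and invertible $b\times b$ matrices $\Gamma_n$. They satisfy $Q_{-1}=0$, $A\Omega=Q_0\Gamma_0$, and
$$Q_{n-1}\Gamma_n^T+Q_{n+1}\Gamma_{n+1}=\begin{cases}A^TQ_n,&n\text{ even},\\ AQ_n,&n\text{ odd}.\end{cases}\tag{1}$$
Blocks of equal parity are mutually orthogonal, and $Q_0,Q_2,\dots,Q_{2q}$ span $\mathcal K_q$.

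### C. Previous Work

Chebyshev bounds for Ritz values are classical [6]. The main theorem of [3] states, under two nonsingularity conditions and with $k+r=(q-p)b$, that
$$\sigma_j(B_k)\ge\sigma_{j+s}\Big[1+\mathcal C^2\,T_{2p+1}^{-2}\Big(1+2\frac{\sigma_j-\sigma_{j+s+r+1}}{\sigma_{j+s+r+1}}\Big)\Big]^{-1/2},\tag{2}$$
where $\mathcal C$ does not depend on $q$.

Constants of this kind have since been estimated by Tropp and Webber [2] for $b\ge k$, by Meyer, Musco and Musco [7] for small blocks, and by Chen et al. [8] for all $b\le k$. Most recently, Kressner and Shao [9] obtained the optimal power of the $b$th order gap, proving a conjecture of Shao [10]. These results bound the accumulated error from above. They do not determine the effect of a single iteration.

Superlinear convergence has mostly been studied for $b=1$. Van der Sluis and van der Vorst [11] explained it for conjugate gradients by the convergence of extreme Ritz values. Hanke [12], whose setting is closest to ours, proved superlinear rates for the extreme eigenpair of an inverse elliptic operator, and examined their sharpness on a model problem using Lommel polynomials. Kuijlaars [13] and Beckermann and Kuijlaars [14] obtained $n$th root asymptotics from Rakhmanov's constrained equilibrium problem [15]. Such asymptotics do not control individual steps either.

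The passage from slowly varying recurrence coefficients to a mixture of arcsine laws appears in [16]. It is used in reverse in [17], assuming slow variation. We must prove that the coefficients follow this prediction when they are random matrices. For this we borrow the equilibrium measures of [13]–[16], the determinant expansion and negative moment argument used in [9], and the idea of a sum rule with nonnegative terms from Killip and Simon [18].

## III. Theoretical Results

### A. Problem Statement

For $j\le k$ we have $\sigma_j(B_k)=\sigma_j(P_qA)\le\sigma_j$. We measure the error by
$$\varepsilon_j(q)=1-\frac{\sigma_j(P_qA)^2}{\sigma_j^2}.$$
It does not depend on $k$. When small, it is asymptotically twice the relative error in $\sigma_j$. We seek an explicit bound on $\varepsilon_j(q)$, and the true size of $\varepsilon_j(q+1)/\varepsilon_j(q)$.

### B. Key Results

The proofs are given in Subsection III-D. The first result assumes nothing about $\Omega$ or about the spacing of the singular values. We exclude the case $\rho_q=0$, in which there is no error.

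**Theorem III.1.** *Let $j\le k$ and $m\ge1$. Let $0\le q_0\le q_1\le\dots\le q_m=q$ satisfy $\rho_{q_0}\le\sigma_j$. Then*
$$\varepsilon_j(q)\le T_{2(q_1-q_0)+1}^{-2}\Big(\frac{\sigma_j}{\rho_{q_0}}\Big)\prod_{i=1}^{m-1}T_{2(q_{i+1}-q_i)}^{-2}\Big(\frac{\sigma_j}{\rho_{q_i}}\Big).\tag{3}$$
*In particular, whenever $\rho_{q-p}\le\sigma_j$,*
$$\sigma_j\ge\sigma_j(B_k)\ge\sigma_j\sqrt{1-T_{2p+1}^{-2}(\sigma_j/\rho_{q-p})}.\tag{4}$$
*For each $p\ge1$, the coefficient $1$ of $T_{2p+1}^{-2}$ in (4) is best possible.*

Compared with (2), the constant $\mathcal C$, the index shift $s$ and the conditions on $\Omega$ have disappeared. In exchange, the bound involves residual norms. Any a priori residual bound, such as those of [2], [8], may be inserted.

**Corollary III.2.** *Let the start be Gaussian, and suppose that no value occurs more than $b$ times among $\sigma_1,\dots,\sigma_k$. Then, almost surely, $\varepsilon_j(q+1)=o(\varepsilon_j(q))$ for all $j\le k$.*

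This is superlinear convergence of the error itself. It implies a bound of the form (2) with $s=0$ and any fixed Chebyshev argument.

Our principal result identifies the rate. For $\alpha>1/2$, define
$$w=\frac2\pi\int_0^{\pi/2}(\sin\varphi)^{1/\alpha}\,d\varphi\in(0,1),\qquad \kappa_\alpha=\frac1{16\,w^{4\alpha}}.$$
For example, $\kappa_1=(\pi/4)^4$. For $q\ge1$, define the deviation $\theta_j(q)$ by
$$\frac{\varepsilon_j(q+1)}{\varepsilon_j(q)}=\kappa_\alpha\Big(\frac{\sigma_{bq}}{\sigma_j}\Big)^4e^{\theta_j(q)}.\tag{5}$$

**Theorem III.3.** *Fix $b\ge1$ and $\alpha>1/2$, and let the start be Gaussian. Suppose that, for some $c,c'>0$ and all $i\ge1$,*
$$\sigma_i=c\,i^{-\alpha}\big(1+O(1/i)\big),\qquad\sigma_i-\sigma_{i+b}\ge c'\,i^{-\alpha-1}.\tag{6}$$
*There is a nonrandom constant $C$, depending only on $b$ and the spectrum, with the following property. Almost surely, for every $j$, all errors $\varepsilon_j(q)$ are positive and*
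$$\sum_{q=N}^{2N}\theta_j(q)^2\le C\qquad\text{for all sufficiently large }N.$$

Thus the total squared deviation of $N+1$ consecutive iterations stays bounded as $N$ grows. Condition (6) permits multiplicities up to $b$.

**Corollary III.4.** *Under these hypotheses, the following hold almost surely for every $j$.*

1. *At every sufficiently late iteration, the ratio in (5) is within a factor $e^{\pm\sqrt C}$ of $\kappa_\alpha(\sigma_{bq}/\sigma_j)^4$.*
2. *For each $\eta>0$, only $O(\eta^{-2}\log N)$ iterations $q\le N$ have $|\theta_j(q)|>\eta$, as $N\to\infty$.*
3. *The error satisfies*
$$\varepsilon_j(q)=\Big[\kappa_\alpha e^{4\alpha}\Big(\frac{\sigma_{bq}}{\sigma_j}\Big)^4\Big]^q\,e^{O(\sqrt q)}.\tag{7}$$

The same law holds on average for much less regular spectra.

**Theorem III.5.** *Replace (6) by $\sigma_i=c\,i^{-\alpha}(1+O(i^{-\eta}))$ and $\sigma_i-\sigma_{i+b}\ge c'i^{-D}$, for some $\eta,D>0$. Then, almost surely, $\sum_{q\le N}|\theta_j(q)|=o(N)$ for every $j$, and (7) holds with $e^{o(q)}$ in place of $e^{O(\sqrt q)}$.*

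### C. Intuition

The analysis has three ingredients.

1. We apply Chebyshev polynomials to the residual operator, whose spectrum shrinks as the iteration proceeds. This needs no information about $\Omega$.
2. The Gram determinants of the first $n$ Krylov blocks can be computed up to a factor $e^{O(n)}$. This determines a twice summed version of $\log\det\Gamma_n^2$, but no individual $\Gamma_n$.
3. A sum rule bounds the total deviation of the $\Gamma_n$ from scaled orthogonal matrices in terms of these determinants and the spectrum. Its terms of order $N$ and $\log N$ cancel, so the total deviation is bounded.

### D. Analysis

#### 1) Deterministic estimates

Let $U,V$ hold finitely many left and right singular vectors, with positive singular values on the diagonal of $\Sigma$. Put
$$X_r=(I-P_r)U=R_rV\Sigma^{-1},\qquad J_r=R_rR_r^T.$$
Then
$$X_r\Sigma^2-J_rX_r=(I-P_r)AA^TP_rU.\tag{8}$$
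The right side has its columns in $\mathcal K_{r+1}$, and $J_r$ maps $\mathcal K_{r+i}$ into $\mathcal K_{r+i+1}$. By telescoping, $X_r\Sigma^{2i}-J_r^iX_r$ has its columns in $\mathcal K_{r+i}$. Hence, for any polynomial $f$ of degree at most $p$ with $f(\Sigma^2)$ invertible,
$$X_{r+p}=(I-P_{r+p})\,f(J_r)\,X_r\,f(\Sigma^2)^{-1}.\tag{9}$$

**Lemma III.6.** *Let $\sigma=\sigma_{h+1}=\dots=\sigma_{h+d}>0$ have multiplicity exactly $d$, and let $U,V$ hold its singular vectors. Let $s_1\le\dots\le s_d$ be the singular values of $X_q$. If $\rho_q/\sigma$ is small enough in terms of the relative distance from $\sigma$ to the other singular values, then*
$$|\varepsilon_{h+l}(q)-s_l^2|\le(\rho_q/\sigma)\,s_l^2\qquad(1\le l\le d).$$

*Proof.* Scale so that $\sigma=1$, and drop the subscript $q$. For $x=Vy+z$ with $V^Tz=0$, we have $Rx=Xy+Rz$. So for $\rho\le1$,
$$\big|\,\|Rx\|^2-\|Xy\|^2\big|\le\rho\|Xy\|^2+2\rho\|z\|^2.$$
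Therefore $A^TPA=A^TA-R^TR$ lies between the two block diagonal operators
$$\big(I-(1\pm\rho)X^TX\big)\oplus\big(A^TA|_{V^\perp}\mp2\rho I\big).$$
Since $\|X\|\le\rho$, for small $\rho$ their eigenvalues numbered $h+1,\dots,h+d$ are those of the first block. The min-max principle finishes the proof. ∎

*Proof of Theorem III.1.* Let $U,V$ hold the first $j$ singular vectors, and suppose $\rho_r\le\sigma_j$. In (9), take first $xf(x^2)=T_{2p+1}(x/\rho_r)$, using $X_r=R_rV\Sigma^{-1}$, and then $f(x^2)=T_{2p}(x/\rho_r)$. This gives
$$\|X_{r+p}\|\le\frac1{T_{2p+1}(\sigma_j/\rho_r)},\qquad\|X_{r+p}\|\le\frac{\|X_r\|}{T_{2p}(\sigma_j/\rho_r)}.$$
Use the first inequality from $q_0$ to $q_1$, and the second on each later stage. Moreover,
$$\|P_qAVy\|^2=\|P_qU\Sigma y\|^2\ge\sigma_j^2(1-\|X_q\|^2)\|y\|^2,$$
so $\varepsilon_j(q)\le\|X_q\|^2$. This proves (3) and (4).

For sharpness, take $b=j=1$ and $q=p$. Let $A$ be lower bidiagonal of order $p+2$, with entries $a_{11},a_{21},a_{22},\dots$ equal to
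$$\tau,\ 2^{-1/2},\ \tfrac12,\ \dots,\ \tfrac12,\ 2^{-1/2},\ 1/\tau,$$
and choose $\Omega$ with $A\Omega=e_1$. Let $\tau\to\infty$. Then $\sigma_1\sim\tau$. Also $\rho_0\to1$, because the path weighted by the middle $2p+1$ entries has the positive eigenvector $(1,\sqrt2,\dots,\sqrt2,1)$ with eigenvalue $1$.

Here $\|X_p\|$ is the modulus of the last coordinate of $u_1$. Solving the singular vector equations from the bottom shows that it is asymptotic to the product of the middle entries divided by $\tau^{2p+1}$. This equals $4^{-p}\tau^{-2p-1}\sim T_{2p+1}^{-1}(\sigma_1/\rho_0)$. Finally, Lemma III.6 gives $\varepsilon_1(p)\sim\|X_p\|^2$. ∎

*Proof of Corollary III.2.* The closure $\mathcal K_\infty$ of $\bigcup_q\mathcal K_q$ is spanned by the projections of the columns of $A\Omega$ onto the eigenspaces of $AA^T$. Almost surely it contains $\min(b,d)$ dimensions of each $d$-dimensional eigenspace with positive eigenvalue. Replacing $A$ by its projection onto $\mathcal K_\infty$ thus changes neither $P_qA$ nor $\sigma_1,\dots,\sigma_k$. After this replacement, $\rho_q\to0$ by compactness.

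Let $U$ span the singular space of $\sigma_j$. For large $q$, (9) with $f(x)=2x-\rho_q^2$ gives
$$\|X_{q+1}y\|\le\frac{\rho_q^2}{2\sigma_j^2-\rho_q^2}\,\|X_qy\|\qquad\text{for all }y.\tag{10}$$
Each singular value of $X_q$ therefore contracts by at least this factor. Now apply Lemma III.6. ∎

#### 2) A continuous model

Assume (6), and scale $A$ so that $c=b^\alpha$. Put $a=2\alpha>1$ and $\lambda_i=\sigma_i^2$. Then
$$\lambda_i^{-1/a}=i/b+O(1),\qquad\lambda_i-\lambda_{i+b}\gtrsim i^{-a-1}.\tag{11}$$
Unless indicated otherwise, the constants in $O$, $\lesssim$ and $\asymp$ are nonrandom and depend only on $b$ and the spectrum.

Let $\beta(s)=\frac14(ws)^{-a}$, and let $\omega_s$ be the arcsine law on $[0,4\beta(s)]$. Define $\mu_m=\int_0^m\omega_s\,ds$, a measure of mass $m$. Put $s_x=x^{-1/a}/w$, so that $4\beta(s_x)=x$.

The inequality $4\beta(s)\sin^2\varphi>x$ means $s<s_x|\sin\varphi|^{1/\alpha}$. By the definition of $w$, it follows that $\mu_\infty(x,\infty)=x^{-1/a}$. Also $\mu_m\le\mu_\infty$, with equality on $[4\beta(m),\infty)$. The density of $\mu_m$ is
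$$\frac{s_x}{\pi x}\int_0^{\min(1,m/s_x)}\frac{dv}{\sqrt{v^{-a}-1}}\ \asymp\ \min\big(x^{-1-1/a},\ m^{1+\alpha}x^{-1/2}\big).\tag{12}$$

Let $\Phi_m$ be the potential of $\mu_m$, and put $\phi_m=\Phi_m-\Phi_m(0)$. By (F3), $\phi_m$ vanishes on $[0,4\beta(m)]$. For larger $x$ it is positive, and since $a>1$,
$$x\phi_m'(x)=\int_{s_x}^m\frac{ds}{\sqrt{1-(s_x/s)^a}}=m+O(s_x).\tag{13}$$
Since $\langle\omega_s,\omega_{s'}\rangle=\log\beta(\min(s,s'))$, the energy $E_m=\langle\mu_m,\mu_m\rangle$ satisfies
$$E_m=2\int_0^m(m-s)\log\beta(s)\,ds=m\Phi_m(0)+\int\phi_m\,d\mu_\infty.\tag{14}$$

We record the difference between the spectrum and the model in
$$\Delta(x)=\#\{i:\lambda_i>x\}-bx^{-1/a},\qquad L(m)=\int_{m^{-a}}^\infty\Delta(x)\,\frac{dx}x.$$
By (11), $\Delta$ is bounded, and it is $O(x^{-1/a})$ at infinity. Thus $L(m)-L(m')=O(|\log(m/m')|)$.

Finally, put $c_d=1+a-ad$ and
$$F_{m,d}=2bm\Phi_m(0)+2\sum_i\phi_m(\lambda_i)-bE_m+c_d\,bm\log m.$$
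By (14), the first three terms sum to $bE_m+2\int\phi_m'\Delta\,dx$. Hence (13) gives
$$F_{m,d}=bE_m+2mL(m)+c_d\,bm\log m+O(m).\tag{15}$$

#### 3) Gram determinants

Let $G_{m,d}$ be the Gram determinant of the $bm$ columns of the matrix whose $i$th row is
$$\lambda_i^{d/2}\,(g_i^T,\ \lambda_ig_i^T,\ \dots,\ \lambda_i^{m-1}g_i^T).$$
The cases $d=1$ and $d=2$ correspond to the left and right Krylov vectors.

**Lemma III.7.** *Almost surely, $\log G_{m,d}=F_{m,d}+O(m)$ for $d=1,2$ and all sufficiently large $m$.*

*Proof.* For a set $\mathcal I$ of $m$ indices, put
$$W_d(\mathcal I)=\prod_{i\in\mathcal I}\lambda_i^d\prod_{i,i'\in\mathcal I,\ i\ne i'}|\lambda_i-\lambda_{i'}|,$$
where the second product is over ordered pairs.

By the Cauchy–Binet formula, $G_{m,d}$ is the sum of the squared minors of order $bm$. Group the columns by the coordinate of $g_i$ that they contain. Laplace expansion writes each minor as
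$$\sum\pm\prod_{l=1}^b\Big(W_d(\mathcal I_l)^{1/2}\prod_{i\in\mathcal I_l}g_{il}\Big),\tag{16}$$
summed over ordered partitions of its row set into $m$-element sets $\mathcal I_1,\dots,\mathcal I_b$. The Gaussian monomials are orthonormal. So $\mathbb E\,G_{m,d}$ is the sum of $\prod_lW_d(\mathcal I_l)$ over all ordered families of $b$ disjoint $m$-element sets.

*Upper bound.* Let $\nu_i$ be the uniform probability measure on the circle with center $\lambda_i$ and radius $\lambda_i/(2i)$. By (F2),
$$\langle\nu_i,\nu_{i'}\rangle\ge\log|\lambda_i-\lambda_{i'}|,\qquad\langle\nu_i,\nu_i\rangle=-(a+1)\log i+O(1).$$
Inside this circle the density (12) is $O(i/\lambda_i)$, so $\langle\nu_i,\mu_m\rangle=\Phi_m(\lambda_i)+O(1)$. Applying (F1) to $\sum_{i\in\mathcal I}\nu_i$ and $\mu_m$ yields
$$\log W_d(\mathcal I)\le-E_m+\sum_{i\in\mathcal I}\big(2\Phi_m(\lambda_i)+c_d\log i\big)+O(m).$$

For $d\ge3$ we have $c_d<-1$, and therefore
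$$\sum_{|\mathcal S|=bm}\ \prod_{i\in\mathcal S}i^{c_d}\le m^{c_dbm}\prod_{i\ge1}\big(1+(i/m)^{c_d}\big)\le m^{c_dbm}e^{O(m)}.$$
Each $\mathcal S$ has at most $b^{bm}$ ordered partitions. Since $\phi_m\ge0$ and the $\mathcal I_l$ are disjoint, we get $\mathbb E\,G_{m,d}\le e^{F_{m,d}+O(m)}$ for $d=3,4$. Markov's inequality and the Borel–Cantelli lemma give a bound of the same form for $G_{m,d}$, almost surely for large $m$.

For $d=1,2$, Fischer's inequality gives $G_{m,d}\le G_{1,d}\,G_{m-1,d+2}$. By (14), $E_{m-1}-E_m=2am\log m+O(m)$. So (15) gives $F_{m-1,d+2}=F_{m,d}+O(m)$, and the upper bound follows.

*A large coefficient.* Choose $\infty=x_0>x_1>\dots>x_m=0$ so that each cell $(x_r,x_{r-1})$ has $\mu_m$-mass one. Let $\mu^r$ be the restriction of $\mu_m$ to the $r$th cell. For $r\le wm$ we have $x_r=r^{-a}$. For $r>wm$, (12) gives $m-r\asymp m^{1+\alpha}x_r^{1/2}$. Using (12) again for the lengths, we find
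$$x_r\asymp r^{-a}\Big(\frac{m-r}m\Big)^2,\qquad x_{r-1}-x_r\asymp\ell_r\quad(r\ge2),\qquad\text{where }\ell_r=r^{-a-1}\,\frac{m-r+1}m.$$

Put $\tau_r=x_r^{-1/a}$. Since $\mu_m\le\mu_\infty$, we have $\tau_r-\tau_{r-1}\ge1$. Hence the sets
$$\mathcal I_l=\{\,b\lfloor\tau_{r-1}\rfloor+l:\ 1\le r\le m\,\},\qquad1\le l\le b,$$
are disjoint and have $m$ elements each.

Fix $l$, and let $y_1>\dots>y_m$ be the corresponding values $\lambda_i$. By (11), $y_r$ lies within $K=O(1)$ cells of the $r$th cell, and
$$y_r\asymp r^{-a}\Big(\frac{m-r+1}m\Big)^2,\qquad y_r-y_{r+1}\gtrsim\sum_{\lfloor\tau_{r-1}\rfloor<i\le\lfloor\tau_r\rfloor}i^{-a-1}\gtrsim\ell_r.\tag{17}$$
With $\psi_r=\delta_{y_r}-\mu^r$, bilinearity gives
$$\sum_{r\ne r'}\log|y_r-y_{r'}|=2\sum_r\Phi_m(y_r)-E_m-\sum_r\big(2\langle\delta_{y_r},\mu^r\rangle-\langle\mu^r,\mu^r\rangle\big)+\sum_{r\ne r'}\langle\psi_r,\psi_{r'}\rangle.\tag{18}$$

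Consider first $|r-r'|\le2K+1$. Then $\langle\delta_{y_r},\mu^{r'}\rangle$, $\langle\mu^r,\mu^{r'}\rangle$ and, for $r\ne r'$, $\log|y_r-y_{r'}|$ all equal $\log\ell_r+O(1)$. Indeed, after translating and rescaling by $\ell_r$, the points are bounded and separated, and the measures have bounded supports and densities. The two exceptions are $\mu^1$, a fixed measure with a power tail, and $\mu^m$, which has an inverse square root singularity. The logarithmic integrals are bounded in these cases too. In particular, $\langle\psi_r,\psi_{r'}\rangle=O(1)$ for such $r\ne r'$.

Now consider $r'\ge r+2K+2$. Let $\mathcal J_r$ be the closure of the union of the cells with numbers between $r-K$ and $r+K$. The distribution function of $\psi_r$ is bounded by $1$ in modulus and vanishes outside $\mathcal J_r$. Two integrations by parts give
$$|\langle\psi_r,\psi_{r'}\rangle|\le\int_{\mathcal J_r}\int_{\mathcal J_{r'}}\frac{dy\,dx}{(x-y)^2}.$$
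The intervals $\mathcal J_{r'}$ lie in $[0,x_{r+K+1}]$ and have bounded overlap. The sum over $r'$ is therefore at most a constant times
$$\frac{\min(|\mathcal J_r|,\ x_{r+K+1})}{x_{r+K}-x_{r+K+1}}=O(1).$$
Here we use $|\mathcal J_r|\asymp\ell_r$ if $r>K+1$, and $x_{r+K+1}\asymp1\asymp\ell_r$ otherwise.

The last sum in (18) is thus $O(m)$. By Stirling's formula,
$$\sum_r\log\ell_r=-(a+1)m\log m+O(m),\qquad\sum_r\log y_r=-am\log m+O(m).$$
Moreover, $\bigcup_l\mathcal I_l$ contains every $i\le b\lfloor wm\rfloor$. Any omitted index with $\phi_m(\lambda_i)>0$ has $i=bwm+O(1)$, and then $\phi_m(\lambda_i)=O(1)$ by (13). Summing (18) over $l$, we conclude that
$$\sum_l\log W_d(\mathcal I_l)=F_{m,d}+O(m).$$

*Lower bound.* The minor (16) on the rows $\bigcup_l\mathcal I_l$ is linear in each $g_i$. For a fixed vector $v$ and any coordinate $l$,
$$\mathbb E\,|g_i^Tv|^{-1/2}=C_0\|v\|^{-1/2}\le C_0|v_l|^{-1/2},$$
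with an absolute constant $C_0$. Apply this to one row at a time, selecting coordinate $l$ when $i\in\mathcal I_l$. Since $G_{m,d}$ is at least the square of this minor,
$$\mathbb E\,G_{m,d}^{-1/4}\le C_0^{bm}\prod_lW_d(\mathcal I_l)^{-1/4}=e^{-F_{m,d}/4+O(m)}.$$
Markov's inequality and the Borel–Cantelli lemma complete the proof. ∎

In particular, all these Gram determinants are almost surely positive, so (1) never breaks down. Put $\gamma(s)=\sqrt{\beta(s/2)}$, and define
$$z_0=\log\det\Gamma_0^2,\qquad z_n=\log\det\big(\Gamma_n/\gamma(n)\big)^2\quad(n\ge1),\qquad Y_n=\sum_{0\le i<n}(n-i)z_i.$$
Counting from zero, the $n$th member of $A\Omega,\ A^TA\Omega,\ AA^TA\Omega,\dots$ equals $Q_n\Gamma_n\cdots\Gamma_0$ plus a combination of earlier blocks of the same parity. Hence
$$G_{\lceil n/2\rceil,1}\,G_{\lfloor n/2\rfloor,2}=\prod_{i<n}(\det\Gamma_i)^{2(n-i)}.$$
By (14) and the trapezoidal rule, $2E_{n/2}=\sum_{0<i<n}(n-i)\log\gamma(i)^2+O(n)$. So Lemma III.7 and (15) give, almost surely for large $n$,
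$$Y_n=n\Psi(n)+O(n),\qquad\Psi(n)=2L(n)+b(1-\alpha)\log n.\tag{19}$$

#### 4) The sum rule

We now pass from (19) to the individual blocks. Put
$$\xi_n=\max_{\|x\|=1}\Big|\log\frac{\|\Gamma_nx\|}{\gamma(n)}\Big|.$$

**Lemma III.8.** *Almost surely, $\sum_{N<n\le5N}\xi_n^2=O(1)$ for all sufficiently large $N$.*

*Proof.* Set $t=(wN/2)^a$, so that $4t\gamma(s)^2=(N/s)^a$.

*Step 1: a continued fraction.* Let $H_n$ be the symmetric block tridiagonal operator with zero diagonal and subdiagonal blocks $\Gamma_{n+1},\Gamma_{n+2},\dots$. By (1), $H_0$ represents $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ on an invariant subspace.

Let $S_n^{-1}$ be the leading block of $(I+tH_n^2)^{-1}$. By parity, it is also the leading block of $(I+\mathrm i\sqrt t\,H_n)^{-1}$. Taking a Schur complement gives
$$S_n=I+t\,\Gamma_{n+1}^TS_{n+1}^{-1}\Gamma_{n+1}\succ I.\tag{20}$$

For a finite section of $H_0$, the product of the corresponding determinants $\det S_n$ is $\det(I+t\tilde A\tilde A^T)$, where $\tilde A$ is a compression of $A$. Each factor is at least $1$, and the resolvents of the sections converge strongly. By interlacing and Fatou's lemma,
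$$\sum_{n\ge0}\log\det S_n\le\sum_i\log(1+t\lambda_i).\tag{21}$$
Also $S_0^{-1}=Q_0^T(I+tAA^T)^{-1}Q_0$, so
$$\log\det S_0=z_0-\log\det Z,\qquad Z=\sum_i\frac{\lambda_i}{1+t\lambda_i}\,g_ig_i^T.\tag{22}$$

*Step 2: nonnegative terms.* Let $\chi(x)=x\log x$. For $0<v<u$, put
$$h(u,v)=\min_{y>0}\big[u\log(1+y)-v\log y\big]=\chi(u)-\chi(v)-\chi(u-v).$$
The minimum is attained at $y=v/(u-v)$. Define
$$\zeta(s)=\frac{1+\sqrt{1+(N/s)^a}}2,\qquad p_0=\frac12,\qquad p_n=\frac{\zeta(n)-1}{2\zeta(n)-1}\quad(n\ge1).$$
Then $\zeta(\zeta-1)=t\gamma^2$, and $p_n$ decreases to zero. Applying the definition of $h$ to each eigenvalue of $S_n-I$ shows that
$$\mathcal D_n:=(1-p_n)\log\det S_n-p_{n+1}\log\det(S_n-I)-b\,h(1-p_n,p_{n+1})\ge0.$$

By (20),
$$\log\det(S_n-I)=z_{n+1}+b\log\big(t\gamma(n+1)^2\big)-\log\det S_{n+1}.$$
Substitute this and sum over $0\le n<M$. The coefficient of $\log\det S_0$ is $\frac12$, and that of every other $\log\det S_n$ is at most $1$. Thus (21) and (22) give the sum rule
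$$\sum_{n<M}\mathcal D_n\le\sum_i\log(1+t\lambda_i)+\frac12\log\det Z-\sum_{n=0}^Mp_nz_n-b\sum_{n=1}^M\Big[p_n\log\big(t\gamma(n)^2\big)+h(1-p_{n-1},p_n)\Big].\tag{23}$$

*Step 3: the four terms.* We evaluate the right side of (23) as $M\to\infty$.

The first term equals $b\int\log(1+tx)\,d\mu_\infty+\int\frac t{1+tx}\Delta(x)\,dx$. By (F3), the boundedness of $\Delta$, and $t\asymp N^a$,
$$\sum_i\log(1+t\lambda_i)=b\int_0^\infty\log\zeta(s)\,ds+L(N)+O(1).\tag{24}$$

For the second term, the strong law of large numbers gives $\sum_{i\le n}\|g_i\|^2\le2bn$ for large $n$. Summing over dyadic ranges, we get $\operatorname{tr}Z\lesssim\sum_i\max(i,N)^{-a}\|g_i\|^2\lesssim N^{1-a}$ for large $N$. Hence
$$\tfrac12\log\det Z\le\tfrac b2(1-2\alpha)\log N+O(1).\tag{25}$$

For the third term, put $p_n''=p_{n-1}-2p_n+p_{n+1}$. Summing by parts twice,
$$\sum_{n=0}^Mp_nz_n=\sum_{n=1}^Mp_n''Y_n+p_MY_{M+1}-p_{M+1}Y_M.\tag{26}$$
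For fixed $N$ the boundary terms are $O(M^{1-a}\log M)$, and so tend to zero. The formula $p_n=\frac12-\frac12(1+(N/n)^a)^{-1/2}$ gives
$$\sum_{n\ge1}np_n''=\tfrac12,\qquad|p_n''|\lesssim n^{-2}\min\big((n/N)^\alpha,(N/n)^a\big).$$
By (19), $Y_n=n\Psi(N)+O\big(n(1+|\log(n/N)|)\big)$ for all $n$ beyond a random threshold independent of $N$. The finitely many earlier $n$ contribute $o(1)$ as $N\to\infty$. Therefore
$$\sum_{n\ge0}p_nz_n=\tfrac12\Psi(N)+O(1)=L(N)+\tfrac b2(1-\alpha)\log N+O(1).\tag{27}$$

In the fourth term, replace $h(1-p_{n-1},p_n)$ by $h(1-p_n,p_n)$. The total change is $O(1)$, because it consists of two sums of increments of $\chi$ over nonoverlapping subintervals of $[0,1]$. The minimizer is now $y=\zeta(n)-1$, and the bracket becomes exactly $\log\zeta(n)$.

We have $(\log\zeta)''(s)=O(s^{-2})$, and both $\log\zeta(1)$ and $\int_0^1\log\zeta$ equal $\alpha\log N+O(1)$. So the trapezoidal rule gives
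$$b\sum_{n\ge1}\log\zeta(n)=b\int_0^\infty\log\zeta(s)\,ds-\tfrac b2\,\alpha\log N+O(1).\tag{28}$$

Insert (24), (25), (27) and (28) into (23). The integrals cancel, and so do the terms $L(N)$. The coefficient of $\frac b2\log N$ is $(1-2\alpha)-(1-\alpha)+\alpha=0$. We conclude that
$$\sum_{n\ge0}\mathcal D_n=O(1).$$

*Step 4: individual blocks.* Let $N\le n\le5N$. The function $x\mapsto(1-p_n)\log(1+e^x)-p_{n+1}x$ has second derivative at least $\frac12e^x(1+e^x)^{-2}$. Its minimizer is $\log(\zeta(n)-1)+O(1/N)$, which stays in a fixed compact set.

Let $\hat\xi_n$ be the largest distance from this minimizer to the logarithm of an eigenvalue of $S_n-I$. By convexity,
$$\min(\hat\xi_n,\hat\xi_n^2)\lesssim\mathcal D_n.\tag{29}$$
Thus the $\hat\xi_n$ are bounded, and $\sum_{n=N}^{5N}\hat\xi_n^2=O(1)$.

The eigenvalues of $S_n-I$ and of $S_n$ are within a factor $\exp(\hat\xi_n+O(1/N))$ of $\zeta(n)-1$ and $\zeta(n)$, respectively. Evaluate the quadratic forms in (20) at a unit vector, and use $\zeta(\zeta-1)=t\gamma^2$. This gives
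$$2\xi_{n+1}\le\hat\xi_n+\hat\xi_{n+1}+O(1/N)\qquad(N\le n<5N),\tag{30}$$
which proves the lemma. ∎

#### 5) Proofs of the rate theorems

*Proof of Theorem III.3.* By (6), all multiplicities are at most $b$, so $\mathcal K_\infty$ almost surely contains the range of $A$. Then (1) and Lemma III.8 give
$$\rho_q\le2\sup_{n\ge2q+2}\|\Gamma_n\|=O(q^{-\alpha})$$
for large $q$.

Let $U$ span the singular space of $\sigma_j$. By (1), identity (8) becomes
$$(\sigma_j^2I-J_{q+1})X_{q+1}=Q_{2q+4}\,\Gamma_{2q+4}\Gamma_{2q+3}\,Q_{2q+2}^TU.\tag{31}$$
We also have
$$\|Q_{2q+2}^TUy\|^2=\|X_qy\|^2-\|X_{q+1}y\|^2.\tag{32}$$
Both identities hold for $q\ge-1$, with $X_{-1}=U$. They show that $X_{q+1}y=0$ implies $X_qy=0$. So every $X_q$ has full column rank. By Lemma III.6 the errors are positive for large $q$, and by monotonicity for all $q$.

Below, constants in $O_j$ may also depend on $j$. By (10), the right side of (32) is $(1+O_j(\rho_q^4))\|X_qy\|^2$. Furthermore, $\|J_{q+1}\|\le\rho_q^2$ and $\gamma(2q+3)\gamma(2q+4)=\beta(q)(1+O(1/q))$. Hence (31) gives, uniformly in $y\ne0$,
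$$\Big|\log\frac{\|X_{q+1}y\|}{\|X_qy\|}-\log\frac{\beta(q)}{\sigma_j^2}\Big|\le\xi_{2q+3}+\xi_{2q+4}+O_j(\rho_q^2+1/q).$$
By the min-max principle, the same estimate holds for the ratio of corresponding singular values of $X_{q+1}$ and $X_q$.

Since $\beta(q)^2=\kappa_\alpha\sigma_{bq}^4(1+O(1/q))$, Lemma III.6 now yields
$$|\theta_j(q)|\le2\xi_{2q+3}+2\xi_{2q+4}+O_j(\rho_q+1/q).\tag{33}$$
Square this and sum over $N\le q\le2N$. Lemma III.8 bounds the contribution of the $\xi$ terms independently of $j$. The remainder contributes $O_j(N^{1-2\alpha}+N^{-1})$, which tends to zero. ∎

*Proof of Corollary III.4.* Part 1 is immediate, and part 2 follows by counting in dyadic ranges. The Cauchy–Schwarz inequality on the same ranges gives $\sum_{i<q}|\theta_j(i)|=O(\sqrt q)$. For part 3, multiply the identities (5) and use
$$\sum_{1\le i<q}\log\sigma_{bi}=q\log\sigma_{bq}+\alpha q+O(\log q).\qquad∎$$

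*Proof of Theorem III.5.* We may assume $\eta<1$. Now $\Delta(x)=O(x^{-(1-\eta)/a})$, so (13) gives $F_{m,d}=bE_m+o(m^2)$. The estimate of $\mathbb E\,G_{m,d}$ in Lemma III.7 used only $\lambda_i\asymp i^{-a}$. Together with Fischer's inequality, it gives $\log G_{m,d}\le bE_m+o(m^2)$ almost surely.

For the lower bound, keep the same sets $\mathcal I_l$. Compare each $y_r$ with its value $y_r^0$ for the exact spectrum $\lambda_i=(i/b)^{-a}$, to which the proof of Lemma III.7 applies. We have $y_r/y_r^0=1+O(r^{-\eta})$. By (17), $y_r^0-y_{r+1}^0\gtrsim y_r^0/m$, and hence
$$y_r^0-y_{r'}^0\gtrsim y_r^0\,(r'-r)/m\qquad(r<r').$$
So $\log(y_r-y_{r'})$ changes by $o(1)$ when both $r$ and $r'-r$ exceed $m^{1-\eta/3}$. For each of the other $O(m^{2-\eta/3})$ pairs it changes by $O(\log m)$, by the gap assumption and because all indices are polynomially bounded in $m$. The negative moment argument then gives $\log G_{m,d}=bE_m+o(m^2)$. Consequently $Y_n=o(n^2)$.

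Next, average (23) over $M_0\le M<2M_0$ and let $M_0\to\infty$. After a shift of the summation index, the averaged boundary terms in (26) are $O(M_0^{1-a})$ for fixed $N$, and so tend to zero. Since $\sum_nn^2|p_n''|=O(N)$, the third term of (23) is $o(N)$. The correction to the integral in (24) is $O(N^{1-\eta})$, while (25) and (28) are unchanged. Hence $\sum_n\mathcal D_n=o(N)$.

By (29), (30) and the Cauchy–Schwarz inequality, $\sum_{N<n\le5N}\xi_n=o(N)$. Multiplicities are still at most $b$, so $\rho_q\to0$, and (33) holds with remainder $o(1)$. Summing over dyadic ranges proves the first claim. Multiplying the identities (5) proves the second. ∎

## IV. Computational Consequences

### A. Computational Complexity

Implemented through (1), Algorithm 1 uses $2b(q+1)$ matrix-vector products. Under the hypotheses of Theorem III.3 or III.5, we have $\log(1/\varepsilon_j(q))=4\alpha q\log q+O_j(q)$. The number of products that the algorithm needs to reach error $\epsilon$ is therefore, almost surely,
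$$(1+o(1))\,\frac b{2\alpha}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0).$$
At high accuracy this count is proportional to $b$, so the smallest block size satisfying the gap condition is the cheapest. This is consistent with the preference for small blocks in the experiments of [3].

### B. The Volterra Operator

The operator $(Af)(x)=\int_0^xf$ on $L^2[0,1]$ has $\sigma_i=1/(\pi(i-\frac12))$. It satisfies (6) with $\alpha=1$ for every $b$. The contraction factor predicted by (5) is asymptotic to $(4bq\sigma_j)^{-4}$.

A solvable case provides an independent check of the constant. Take $b=1$, and replace every $g_i$ by $1$. Then $S_0^{-1}=\tanh(\sqrt t)/\sqrt t$. Comparing (20) with Lambert's continued fraction gives $\Gamma_n^2=1/(4n^2-1)$ for $n\ge1$. By (31), the ratio of successive errors is asymptotic to
$$\Gamma_{2q+3}^2\Gamma_{2q+4}^2/\sigma_j^4\sim(4q\sigma_j)^{-4},$$
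in agreement with $\kappa_1=(\pi/4)^4$.

## V. Conclusions

We have replaced the geometric singular value bound of [3] by a product bound with optimal leading constant, and proved that the error itself converges superlinearly. For power law spectra and every fixed block size, we have determined the contraction of a single iteration. It equals $\kappa_\alpha(\sigma_{bq}/\sigma_j)^4$, with bounded total squared logarithmic deviation on each late dyadic range.

The rate theorems are asymptotic, and we have not estimated how many iterations pass before they take effect. It also remains open whether the $O(\log N)$ exceptional iterations can be ruled out when $\sigma_i=i^{-\alpha}$ exactly.

## References

[1] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NIPS*, 2015.

[2] J. A. Tropp and R. J. Webber, "Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications," arXiv:2306.12418.

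[3] Q. Yuan, M. Gu, and B. Li, "Superlinear convergence of randomized block Lanczos algorithm," arXiv:1808.06287.

[4] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[5] G. H. Golub, F. T. Luk, and M. L. Overton, "A block Lanczos method for computing the singular values and corresponding singular vectors of a matrix," *ACM Trans. Math. Software*, vol. 7, 1981.

[6] Y. Saad, "On the rates of convergence of the Lanczos and the block-Lanczos methods," *SIAM J. Numer. Anal.*, vol. 17, 1980.

[7] R. A. Meyer, C. Musco, and C. Musco, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," *SODA*, 2024.

[8] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?" arXiv:2508.06486.

[9] D. Kressner and N. Shao, "Sharp bounds for cluster robustness of randomized small-block Lanczos methods," arXiv:2612.20030.

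[10] N. Shao, "A structural bound for cluster robustness of randomized small-block Lanczos," arXiv:2507.10144.

[11] A. van der Sluis and H. A. van der Vorst, "The rate of convergence of conjugate gradients," *Numer. Math.*, vol. 48, 1986.

[12] M. Hanke, "Superlinear convergence rates for the Lanczos method applied to elliptic operators," *Numer. Math.*, vol. 77, 1997.

[13] A. B. J. Kuijlaars, "Which eigenvalues are found by the Lanczos method?" *SIAM J. Matrix Anal. Appl.*, vol. 22, 2000.

[14] B. Beckermann and A. B. J. Kuijlaars, "Superlinear convergence of conjugate gradients," *SIAM J. Numer. Anal.*, vol. 39, 2001.

[15] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, 1996.

[16] A. B. J. Kuijlaars and W. Van Assche, "The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients," *J. Approx. Theory*, vol. 99, 1999.

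[17] V. Balasubramanian, J. M. Magan, and Q. Wu, "A tale of two Hungarians: Tridiagonalizing random matrices," arXiv:2208.08452.

[18] R. Killip and B. Simon, "Sum rules for Jacobi matrices and their applications to spectral theory," *Ann. of Math.*, vol. 158, 2003.
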